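# DIFFERENTIAL STABILITY AND LIMIT LAWS FOR TWO-STAGE STOCHASTIC PROGRAMS WITHOUT STRONG CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study solvable two-stage programs with linear or convex-quadratic first-stage costs, polyhedral constraints, complete linear recourse, and a right-hand side that is an affine function of a $d$-dimensional random vector. No uniqueness, smoothness, or growth condition is imposed. If the distribution has convex support and a density that is locally bounded away from zero in its interior, the solution set is shown to be Hausdorff Lipschitzian at this distribution under support-preserving perturbations. If the support is a polyhedron on which the density is continuous, positive, and obeys a tail bound, the solution set is semidifferentiable with respect to the density. Under the latter assumptions, the solution set of the sample average approximation either is exact with probability tending to one or converges at an exact rate $n^{-1/\kappa}$ with an integer $\kappa\le\max\{d,2\}$. All these rates occur, and the limit sets are given in terms of a normal vector and Poisson processes. If the support is known, a vanishing contamination of the empirical measure always gives the rate $n^{-1/2}$ and a set-valued limit theorem.

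**Key words.** two-stage stochastic programs, solution sets, semiderivatives, sample average approximation, Poisson limits

**AMS subject classifications.** 90C15, 90C31, 60F05

## 1. Introduction

The distribution in a stochastic program is usually estimated from data. One therefore wants to know how far the optimal decisions of the estimated program are from the true ones, and how the error is distributed. The classical limit theorems [10], [23] require a unique solution and a second-order condition. Recourse models often have many solutions. For such models, Römisch and Schultz [18] proved Lipschitz continuity of the solution set. Dentcheva and Römisch [6] proved its semidifferentiability and deduced a set-valued limit theorem for estimators that satisfy a central limit theorem in $C^{1,1}$. These results assume a locally strongly convex expected recourse function, and the limit theorem does not apply to empirical measures.

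Later work either assumes some growth or treats a different object. The expansions in [3] require a positive definite Hessian, and the rates for solutions in [14] rest on a postulated growth condition. No such condition is needed in [19], which concerns $\varepsilon$-approximate solutions. Finite distributions and degenerate linear programs of fixed size are treated in [24] and [12]. The present paper determines the behavior of the exact solution set for continuous distributions when nothing is assumed about growth. We consider

$$\min\Big\{F_\mu(x):=\int_\Xi\Phi(x,\xi)\,\mu(d\xi):x\in C\Big\},\tag{1.1}$$

$$\Phi(x,\xi)=g(x)+\tilde Q(\omega_0+B\xi-Ax),\qquad \tilde Q(t)=\inf\{\langle q,y\rangle:Wy=t,\ y\ge0\}.\tag{1.2}$$

Here $C\subseteq\mathbb R^m$, $\Xi\subseteq\mathbb R^d$, and $\omega_0\in\mathbb R^s$. The matrices $A$ and $B$ are arbitrary, so only part of the right-hand side need be random. Let $\mathcal P(\Xi)$ be the set of probability measures on $\Xi$ with finite first moment, and let $\psi(\nu)$ be the solution set of (1.1) for $\nu\in\mathcal P(\Xi)$. We always assume the following.

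**(A1)** $\operatorname{pos}W=\mathbb R^s$ and $\{\lambda:W^T\lambda\le q\}\ne\emptyset$.

**(A2)** $g$ is linear or convex-quadratic with Hessian $H$, $C$ is a convex polyhedron, and $\psi(\mu)\neq\emptyset$.

**(A3)** $\Xi$ is closed and convex, and $\mu\in\mathcal P(\Xi)$ has a Lebesgue density $f$ that is locally bounded away from zero on $\operatorname{int}\Xi$.

A probability density on $\Xi$ is called *regular* if it is continuous and positive on $\Xi$ and bounded by a multiple of $(1+\|\xi\|)^{-d-2}$. In sections 3 and 4 we add:

**(A4)** $\Xi$ is a polyhedron and $f$ is regular.

Assumption (A3) covers all log-concave densities. Assumption (A4) covers nondegenerate normal distributions, products of exponential distributions, and uniform distributions on polytopes. These assumptions do not imply quadratic growth.

*Example* 1.1. Let $C=\mathbb R^2$, let $\mu$ be standard normal on $\mathbb R^d$, and let

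$$\Phi(x,\xi)=\max\{|x_2|,\ |\xi_1-x_1|+|\xi_2|+\dots+|\xi_d|\}.$$

This has the form (1.2), since every polyhedral norm is a function $\tilde Q$ satisfying (A1). We have $\psi(\mu)=\{0\}$, and $F_\mu(0,x_2)-F_\mu(0)$ is of order $|x_2|^{d+1}$. A point solves the sampled program if and only if $x_1$ is a sample median of $\xi_1$ and $|x_2|$ is at most the $\ell_1$-distance from $(x_1,0,\dots,0)$ to the sample. That distance is of order $n^{-1/d}$. In contrast, every distribution with support $\mathbb R^d$ forces $x_2=0$.

The example shows two sources of error: a perturbation may misplace mass, and it may leave gaps in the support. Our results separate them.

Under (A1)–(A3), for $\nu$ near $\mu$ the set $\psi(\nu)$ is Lipschitz close to a set that depends only on the support of $\nu$ (Theorem 2.4). If (A4) holds as well, $\psi$ is semidifferentiable with respect to the density (Theorem 3.5). The semiderivative is obtained from $d$ successive convex programs, of which the first corresponds to the program in [6]. Also under (A1)–(A4), Theorems 4.2 and 4.3 give the exact rate and the limit law of the empirical solution set, together with an $n^{-1/2}$ limit theorem for a contaminated estimator that uses knowledge of $\Xi$. Smoothing is known to reduce the bias of optimal values [5]. Here, filling the support can improve the rate for solution sets from $n^{-1/d}$ to $n^{-1/2}$. Unlike [6], we perturb only the measure, keep it within $\Xi$, and do not treat nonpolyhedral $C$.

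Several ideas come from earlier work. The sign-compatible decomposition in Lemma 2.2 is that of the proximity theorems [4], [7]. Lemma 2.3 follows the strong convexity arguments of [22], [11]. Our cells are the Laguerre cells of semidiscrete optimal transport; see [2] for their stability and [20] for limit theorems when all cells have positive mass. Successive minimization on separated scales appears in [1], [16], and Poisson limits of optimization problems appear in [13], [15]. The main new step is the analysis of the cells of probability zero, which yields convergence of whole solution sets.

We write $d_H$ for the Hausdorff distance, $T(C;x)$ for the tangent cone, and $\operatorname{ri}$ for the relative interior. Set limits are Painlevé–Kuratowski limits, and $\to_d$ denotes the associated convergence in distribution [21]. Two standard facts are used repeatedly.

- *Hoffman's bound* [8]: the distance to the nonempty solution set of a finite system of linear inequalities is at most a constant times the largest violation. The constant depends only on the matrix.
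- Finite convex functions on a Euclidean space that converge to finite limits on a dense set converge uniformly on bounded sets [17, Theorem 10.8].

## 2. Basic structural properties

Fix $\bar x\in\psi(\mu)$. By (A1), the dual feasible set is a polytope with vertices $\lambda_l$, and $\tilde Q(t)=\max_l\langle\lambda_l,t\rangle$. Let $b_i$, $i\in J$, be the distinct vectors among the $B^T\lambda_l$. Then

$$\Phi(x,\xi)=\max_{i\in J}\{h_i(x)+\langle b_i,\xi\rangle\},\qquad h_i(x):=g(x)+\max_{l:\,B^T\lambda_l=b_i}\langle\lambda_l,\omega_0-Ax\rangle .$$

Put $\bar\Phi=\Phi(\bar x,\cdot)$ and

$$\beta_i=\inf_{\xi\in\Xi}\{\bar\Phi(\xi)-\langle b_i,\xi\rangle\},\quad \ell_i=\beta_i+\langle b_i,\cdot\rangle,\quad \rho_i=\bar\Phi-\ell_i,\quad L_i=\{\xi\in\Xi:\rho_i(\xi)=0\}.$$

We have $h_i(\bar x)\le\beta_i$, and $\bar\Phi=\max_i\ell_i$ on $\Xi$. The *cells* $L_i$ are closed and convex, they cover $\Xi$, and any two of them meet within a hyperplane.

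Let $p_i=\mu(L_i)$ and $I_0=\{i:p_i>0\}$. The cells with $i\in I_0$ already cover $\Xi$, since their union is closed and has full measure. Vectors indexed by $I_0$ are extended by zeros when necessary.

If $\xi$ lies in $L_i$ and in no other cell, then $\Phi(\cdot,\xi)=h_i+\langle b_i,\xi\rangle$ near $\bar x$. Hence $h_i(\bar x)=\beta_i$ for $i\in I_0$, and dominated convergence gives $F_\mu'(\bar x;\cdot)=\sum p_ih_i'(\bar x;\cdot)$. So $\bar x$ minimizes $\sum p_ih_i$ on $C$. Choose $z_i\in\partial h_i(\bar x)$, $i\in I_0$, such that $\bar z=\sum p_iz_i$ satisfies $\langle\bar z,x-\bar x\rangle\ge0$ on $C$, and define

$$\Gamma u=(\langle z_i-\bar z,u\rangle)_{i\in I_0},\qquad C_0=\{x\in C:\Gamma(x-\bar x)=0\}.$$

Whenever $\bar x+u\in C$,

$$\langle p,\Gamma u\rangle=0,\qquad h_i(\bar x+u)\ge\beta_i+(\Gamma u)_i+\tfrac12\langle Hu,u\rangle\quad(i\in I_0).\tag{2.1}$$

This has two consequences, the second of which follows by averaging with the weights $p_i$:

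$$x\in C_0\ \Longrightarrow\ \Phi(x,\cdot)\ge\bar\Phi\ \text{ on }\Xi,\tag{2.2}$$

$$x\in C,\ \ h_i(x)\le\beta_i\ \ (i\in I_0)\ \Longrightarrow\ x\in C_0,\ \ Hx=H\bar x.\tag{2.3}$$

The map $\Gamma$ will play the role that $A$ has in the decomposition of [6, Proposition 2.1]. For nonempty $Z\subseteq\Xi$ and $\varepsilon\in\mathbb R^J_+$ let

$$\sigma(Z)=\{x\in C_0:\Phi(x,\cdot)=\bar\Phi\text{ on }Z\},\qquad \varepsilon_i(Z)=\inf_Z\rho_i,$$

$$P(\varepsilon)=\{x\in C:Hx=H\bar x,\ h_i(x)\le\beta_i+\varepsilon_i\ (i\in J)\}.$$

Since $g$ is affine on $\{x:Hx=H\bar x\}$, the set $P(\varepsilon)$ is given by a linear system whose matrix does not depend on $\varepsilon$.

**PROPOSITION 2.1.** *For every $\nu\in\mathcal P(\Xi)$, the set of minimizers of $F_\nu$ on $C_0$ is $\sigma(\operatorname{supp}\nu)$. If $Z$ meets every $L_i$ with $i\in I_0$, then $\sigma(Z)=P(\varepsilon(Z))$.*

*Proof.* The first assertion follows from (2.2), $\bar x\in C_0$, and continuity. For the second, $\Phi(x,\cdot)\le\bar\Phi$ holds on $Z$ if and only if $h_i(x)\le\beta_i+\varepsilon_i(Z)$ for all $i$. Since $\varepsilon_i(Z)=0$ for $i\in I_0$, it remains to apply (2.3) and (2.2). ∎

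The next lemma holds scenario by scenario, so its constant does not depend on any measure.

**LEMMA 2.2.** *For every linear map $G$ on $\mathbb R^m$ there is $\Lambda>0$ with the following property. For all $x,\tilde x\in C$ there is $u$ such that $\tilde x+u\in C$, $x-u\in C$, $Gu=G(x-\tilde x)$, $\|u\|\le\Lambda\|Gu\|$, and*

$$\Phi(\tilde x+u,\xi)+\Phi(x-u,\xi)\le\Phi(x,\xi)+\Phi(\tilde x,\xi)\quad\text{for all }\xi.\tag{2.4}$$

*Proof.* Consider the linear forms given by the rows of $G$, the rows of $H^{1/2}$, the constraint normals of $C$, and the vectors $A^T(\lambda_l-\lambda_j)$. Prescribing a weak sign for each form defines finitely many polyhedral cones, which cover $\mathbb R^m$. Fix a finite set of generators for each cone.

Write $x-\tilde x=\sum_e\tau_ee$ with $\tau_e\ge0$ and generators $e$ of one cone. Let $u$ be the sum of the terms with $Ge\ne0$, and let $u'=x-\tilde x-u$. There is no cancellation in any row of $G$, so $\|Gu\|_1=\sum\tau_e\|Ge\|_1$. This gives $\|u\|\le\Lambda\|Gu\|$ with $\Lambda$ depending only on the generators.

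Each form has the same weak sign at $u$ and $u'$. Hence $\tilde x+u$ and $\tilde x+u'=x-u$ belong to $C$. Also $\langle Hu,u'\rangle\ge0$, which is (2.4) for $g$.

For the recourse term put $c_l=\langle\lambda_l,\omega_0+B\xi-A\tilde x\rangle$, $a_l=-\langle\lambda_l,Au\rangle$, and $a_l'=-\langle\lambda_l,Au'\rangle$. Let $l$ maximize $c_l+a_l$ and let $j$ maximize $c_j+a_j'$. Since $(a_l-a_j)(a'_l-a'_j)\ge0$, we have $a_l'\ge a_j'$ or $a_j\ge a_l$. In the first case,

$$(c_l+a_l)+(c_j+a_j')\le(c_l+a_l+a_l')+c_j\le\max(c+a+a')+\max c .$$

The second case is symmetric. ∎

Call $i,j\in I_0$ *neighbors* if $i\ne j$ and the hyperplane $\{\ell_i=\ell_j\}$ cuts some closed ball in $\operatorname{int}\Xi$ into two halves, one in $L_i$ and one in $L_j$. The resulting graph is connected. Indeed, interior points of two cells can be joined by a segment that crosses the hyperplanes $\{\ell_i=\ell_j\}$ transversally and avoids all intersections of two distinct ones. Consecutive cells along this segment are neighbors.

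**LEMMA 2.3.** *There is $c>0$ such that $F_\mu(\bar x+u)\ge F_\mu(\bar x)+c\|\Gamma u\|^2$ whenever $\bar x+u\in C$ and $\|u\|\le1$.*

*Proof.* Let $y=\Gamma u$. By (2.1),

$$F_\mu(\bar x+u)-F_\mu(\bar x)\ge\sum_{i\in I_0}\int_{L_i}\max_{j\in I_0}\{y_j-y_i-\rho_j(\xi)\}\,\mu(d\xi),$$

and the integrands are nonnegative. Let $i,j$ be neighbors with $y_j>y_i$. On their half-ball in $L_i$, the function $\rho_j$ is $\|b_i-b_j\|$ times the distance to the separating hyperplane. By (A3) and the boundedness of $y$, the part of this half-ball where $\rho_j\le(y_j-y_i)/2$ has probability at least a fixed positive multiple of $y_j-y_i$. Thus the sum is at least a fixed positive multiple of $\max(y_j-y_i)^2$, the maximum being taken over neighbors. The graph is connected and $\langle p,y\rangle=0$, so the assertion follows. ∎

By convexity, Lemma 2.3 gives $\psi(\mu)\subseteq C_0$. Hence

$$\psi(\mu)=\sigma(\Xi)=P(0).\tag{2.5}$$

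In particular, $\bar\Phi$, the cells, and the sets $P(\varepsilon)$ do not depend on the choice of $\bar x$.

Let $\Lambda$ be the constant of Lemma 2.2 for $G=\Gamma$. Call $u$ *reduced* if $\bar x+u\in C$ and $\|u\|\le\Lambda\|\Gamma u\|$. Lemma 2.2 with $\tilde x=\bar x$, together with (2.2) and Lemma 2.3, gives the following substitute for quadratic growth.

**(R1)** For each $x\in C$ there is a reduced $u$ with $\Gamma u=\Gamma(x-\bar x)$ and $\Phi(\bar x+u,\cdot)\le\Phi(x,\cdot)$ on $\Xi$.

**(R2)** There is $c_0>0$ such that $F_\mu(\bar x+u)\ge F_\mu(\bar x)+c_0\|u\|^2$ for all reduced $u$ with $\|u\|\le1$.

Let $\alpha(\nu)$ be the Lipschitz constant of $F_\nu-F_\mu$ on the closed unit ball around $\bar x$. It is at most $\|A\|$ times the Lipschitz seminorm used in [6], [18]. A point $x\in C$ is *undominated* if $x'\in C$ and $\Phi(x',\cdot)\le\Phi(x,\cdot)$ on $\Xi$ imply equality on $\Xi$.

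**THEOREM 2.4.** *Assume* (A1)–(A3). *There is $\hat L$ such that every $\nu\in\mathcal P(\Xi)$ with $\alpha(\nu)<c_0$ satisfies $\psi(\nu)\ne\emptyset$ and*

$$d_H\big(\psi(\nu),\sigma(\operatorname{supp}\nu)\big)\le\hat L\alpha(\nu).\tag{2.6}$$

*Moreover, for such $\nu$:*

(a) *$\operatorname{dist}(x,\psi(\nu))\le\hat L\alpha(\nu)$ for every $x\in\psi(\mu)$;*

(b) *$d_H(\psi(\nu),\psi(\mu))\le\hat L\alpha(\nu)$ if $\operatorname{supp}\nu=\Xi$;*

(c) *$\operatorname{dist}(x,\psi(\mu))\le\hat L\alpha(\nu)$ for every undominated $x\in\psi(\nu)$.*

*Proof.* Let $u$ be reduced with $F_\nu(\bar x+u)\le F_\nu(\bar x)$. Then $\theta u$ has both properties for $\theta\in[0,1]$. By (R2), $c_0\|\theta u\|^2\le\alpha(\nu)\|\theta u\|$ whenever $\|\theta u\|\le1$. Hence $\|u\|\le\alpha(\nu)/c_0$. By (R1), $F_\nu$ therefore attains its minimum on $C$, and every $x\in\psi(\nu)$ satisfies $\|\Gamma(x-\bar x)\|\le\|\Gamma\|\alpha(\nu)/c_0$.

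Take $x\in\psi(\nu)$ and $\tilde x\in\sigma(\operatorname{supp}\nu)$, and apply Lemma 2.2 with $G=\Gamma$. The resulting $u$ satisfies $\|u\|\le\hat L\alpha(\nu)$ with $\hat L=\Lambda\|\Gamma\|/c_0$. Furthermore, $x-u\in C_0$ and

$$F_\nu(\tilde x+u)+F_\nu(x-u)\le F_\nu(x)+F_\nu(\tilde x).$$

Since $x$ is optimal on $C$ and $\tilde x$ is optimal on $C_0$, this forces $\tilde x+u\in\psi(\nu)$ and $x-u\in\sigma(\operatorname{supp}\nu)$. This proves (2.6). Assertions (a) and (b) follow from (2.5).

For (c), take $\tilde x=\bar x$. By (2.4) and (2.2), $\Phi(\bar x+u,\cdot)\le\Phi(x,\cdot)$ on $\Xi$, and equality holds because $x$ is undominated. Then (2.4) gives $\Phi(x-u,\cdot)\le\bar\Phi$ on $\Xi$, so $x-u\in\psi(\mu)$. ∎

Let $\mu_n$ be the empirical measure of $n$ independent observations from $\mu$. For a fixed $\tilde\mu\in\mathcal P(\Xi)$ and $\delta_n\in(0,1)$ put

$$\tilde\mu_n=(1-\delta_n)\mu_n+\delta_n\tilde\mu.\tag{2.7}$$

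**COROLLARY 2.5.** *Assume* (A1)–(A3). *Then $\alpha(\mu_n)=O_P(n^{-1/2})$. If $\operatorname{supp}\tilde\mu=\Xi$ and $\delta_n=O(n^{-1/2})$, then $d_H(\psi(\tilde\mu_n),\psi(\mu))=O_P(n^{-1/2})$.*

*Proof.* The directional derivatives of the recourse term with respect to $x$ in unit directions are uniformly bounded. As functions of $\xi$, they are constant wherever the set of maximizing vertices $\lambda_l$ is constant. These regions are intersections of a bounded number of open or closed half-spaces, and such intersections form a Vapnik–Chervonenkis class. Thus $\alpha(\mu_n)$ is at most a constant times the supremum of $|\mu_n-\mu|$ over this class, which is $O_P(n^{-1/2})$ [25, sections 2.5–2.6]. Finally, $\alpha(\tilde\mu_n)\le\alpha(\mu_n)+\delta_n\alpha(\tilde\mu)$, and Theorem 2.4(b) applies. ∎

*Remark* 2.6. Neither the lower bound on $f$ nor the polyhedrality of $C$ can simply be dropped. Let $\Phi(x,\xi)=|\xi-x_1|$ and $\Xi=[-1,1]$, and contaminate $\mu$ by mass $t$ at the point $1$. This preserves the support and gives $\alpha=O(t)$. For $C=\mathbb R$ and $f(\xi)=|\xi|$, the solution moves by $\sqrt{t/(1-t)}$. For uniform $\mu$ and $C=\{x:x_2^2\le x_1\}$, the solution set again moves by order $\sqrt t$. These are variants of Examples 2.9 and 2.6 in [6].

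## 3. Differentiability of solution sets

From now on (A4) is in force. Each $\rho_i$ is polyhedral and attains its infimum on $\Xi$, so every cell is a nonempty polyhedron. Put

$$k_i=d-\dim L_i,$$

so that $I_0=\{i:k_i=0\}$. Let $\mathcal L_k$ be the set of nonempty faces of codimension $k$ of the cells $L_j$, $j\in I_0$. Let $U_k(r)$ be the set of points of $\Xi$ within distance $r$ of some member of $\mathcal L_k$. Then $U_{k+1}(r)\subseteq U_k(r)$.

Let $L\in\mathcal L_k$. Every $\rho_i$ is affine and nonnegative on $L$. Hence a cell that meets $\operatorname{ri}L$ contains $L$, and the same then holds for a face of a cell. It follows that no other member of $\mathcal L_k$ meets $\operatorname{ri}L$, since the two faces would contain each other. By the same argument each $L_i$ lies in some $L_j$ with $j\in I_0$, of which it is the face $\{\rho_i=0\}$. Thus $L_i\in\mathcal L_{k_i}$, and $L_i\supseteq L$ implies $k_i\le k$, with equality only if $L_i=L$.

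For the fixed solution $\bar x$, let

$$I=\{i:h_i(\bar x)=\beta_i\}\supseteq I_0,\qquad v(w)=(h_i'(\bar x;w))_{i\in I}.$$

Each $v_i$ is a maximum of finitely many linear forms. For $y\in\mathbb R^I$ and $k\ge1$ put

$$\Psi_k(y,\xi)=\max\{\ell_i(\xi)+y_i:i\in I,\ k_i\le k\}.$$

Put also $\Psi_0(y,\xi)=\ell_j(\xi)+y_j$ for $\xi\in\operatorname{int}L_j$, $j\in I_0$. All these functions differ from $\bar\Phi$ by at most $\|y\|$. For $w$ in a bounded set and small $t>0$, we have $\bar x+tw\in C$ if and only if $w\in T(C;\bar x)$, and

$$\Phi(\bar x+tw,\xi)=\tfrac12t^2\langle Hw,w\rangle+\Psi_d(tv(w),\xi)\qquad(\xi\in\Xi).\tag{3.1}$$

There is a constant $c_1$ such that, for small $y$ and $k\ge1$,

$$\Psi_d(y,\cdot)=\Psi_k(y,\cdot)=\Psi_{k-1}(y,\cdot)\quad\text{on }\Xi\setminus U_k(c_1\|y\|).\tag{3.2}$$

Indeed, suppose $\Psi_k(y,\xi)\ne\Psi_{k-1}(y,\xi)$. If $k\ge2$, then $\rho_i(\xi)\le2\|y\|$ for some $i$ with $k_i=k$, and we apply Hoffman's bound to $L_i$. If $k=1$ and $\xi\in\operatorname{int}L_j$, then $\rho_i(\xi)\le2\|y\|$ for some $i\ne j$. As $\rho_i$ attains its minimum on $L_j$, for small $y$ the proper face $L_i\cap L_j$ of $L_j$ is nonempty, and we apply Hoffman's bound to it. The nesting of the $U_k$ completes the argument.

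Next we introduce coordinates along $L\in\mathcal L_k$. Given $t>0$, write $\xi=\xi'+t\eta$ with $\xi'\in\operatorname{aff}L$ and $\eta$ orthogonal to $\operatorname{aff}L$. Let $N_L$ be the $k$-dimensional polyhedral cone generated by the normal components of the points of $\Xi$. Near each point of $\operatorname{ri}L$, the set $\Xi$ coincides with $\operatorname{aff}L+N_L$. For $\eta\in N_L$ define

$$E_L(y,\eta)=\max\{y_i+\langle b_i,\eta\rangle:i\in I,\ L_i\supseteq L\}.$$

For $k\ge2$ define $E_L^-$ in the same way, omitting the indices with $L_i=L$. For $k=1$ and $\eta\ne0$ put $E_L^-(y,\eta)=y_j+\langle b_j,\eta\rangle$, where $L_j$, $j\in I_0$, is the cell adjoining $L$ on the side of $\eta$.

The functions $\ell_i$ with $L_i\supseteq L$ have a common restriction $\ell_L$ to $\operatorname{aff}L$. The other indices have $\rho_i>0$ on $\operatorname{ri}L$. Hence, for $k\geq1$, $\xi'$ in a compact subset of $\operatorname{ri}L$, bounded $y$ and $\eta\in N_L$, and small $t$,

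$$\begin{aligned}\Psi_d(ty,\xi)=\Psi_k(ty,\xi)&=\ell_L(\xi')+tE_L(y,\eta),\\ \Psi_{k-1}(ty,\xi)&=\ell_L(\xi')+tE_L^-(y,\eta).\end{aligned}\tag{3.3}$$

By (3.2), the nonnegative function $E_L-E_L^-$ vanishes for $\|\eta\|>c_1\|y\|$. For a regular density $\phi$ and $1\le k\le d$, we may therefore define the continuous function

$$R_k^\phi(y)=\sum_{L\in\mathcal L_k}\int_L\phi(\xi')\,d\xi'\int_{N_L}(E_L-E_L^-)(y,\eta)\,d\eta.\tag{3.4}$$

Integration over a single point means evaluation. We write $\phi_n\Rightarrow\phi$ if the densities $\phi_n$ converge to $\phi$ uniformly on bounded subsets of $\Xi$ and are bounded by a common multiple of $(1+\|\xi\|)^{-d-2}$.

**LEMMA 3.1.** *If $\phi$ is regular, $\phi_n\Rightarrow\phi$, $y_n\to y$, and $t_n\to0+$, then*

$$t_n^{-k-1}\int_\Xi(\Psi_k-\Psi_{k-1})(t_ny_n,\xi)\,\phi_n(\xi)\,d\xi\to R_k^\phi(y)\qquad(1\le k\le d).$$

*Proof.* Let $r>c_1\sup_n\|y_n\|$. By (3.2) it suffices to integrate over $U_k(rt_n)$. Partition this set according to the nearest face $L\in\mathcal L_k$, breaking ties in a fixed order. On the part belonging to $L$, substitute $\xi=\xi'+t_n\eta$. The Jacobian is $t_n^k$, and $\|\eta\|\le r$.

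No other member of $\mathcal L_k$ meets $\operatorname{ri}L$. So the indicator of the transformed domain converges almost everywhere to that of $L\times\{\eta\in N_L:\|\eta\|\le r\}$. By (3.3), the integrand divided by $t_n$ converges there almost everywhere to $(E_L-E_L^-)(y,\eta)\phi(\xi')$. It is dominated by a multiple of $(1+\|\xi'\|)^{-d-2}$. ∎

Recall that $\langle p,v(w)\rangle\ge0$ on $T(C;\bar x)$. Hence the critical cone

$$K=\{w\in T(C;\bar x):\langle p,v(w)\rangle=0\}$$

is convex, and each $v_i$ with $i\in I_0$ is affine on $K$. For $\zeta\in\mathbb R^{I_0}$ put

$$\Theta_\zeta(w)=\tfrac12\langle Hw,w\rangle+R_1^f(v(w))+\langle\zeta,v(w)\rangle,\qquad M(\zeta)=\operatorname*{argmin}_{w\in K}\Theta_\zeta(w).$$

For $M\subseteq K$ and a regular density $\phi$, define

$$M^1=M,\qquad M^k=\operatorname*{argmin}_{w\in M^{k-1}}R_k^\phi(v(w))\quad(2\le k\le d),\qquad \operatorname{lex}_\phi M=M^d.$$

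The remainder in Lemma 3.1 at one level may exceed the whole contribution of the next level. To pass through the levels, we need comparisons in which the earlier levels produce no error at all. The following notions provide them.

A convex set $M\subseteq K$ is *$k$-flat* if $Hw$ and the functions $E_L(v(w),\cdot)$ on $N_L$, for $L\in\mathcal L_0\cup\dots\cup\mathcal L_k$, do not depend on $w\in M$. A *move in $M$* consists of points $w,w'\in M$, a step $u=\theta(w'-w)$ with $0<\theta<1$, and points $w_n\in T(C;\bar x)$ with $w_n\to w$. Here $n$ may run through a subsequence.

**LEMMA 3.2.** (a) *$\Theta_\zeta$ is convex on $K$, and $M(\zeta)$ is $1$-flat.*

(b) *Let $2\le k\le d$ and let $M$ be $(k-1)$-flat. Then $E_L^-(v(w),\cdot)$ does not depend on $w\in M$ for $L\in\mathcal L_k$. For regular $\phi$, the function $R_k^\phi\circ v$ is convex on $M$, and its set of minimizers on $M$ is $k$-flat.*

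(c) *For a move in a $k$-flat set with $k\ge1$, and for all large $n$, we have $w_n+u\in T(C;\bar x)$ and*

$$\Psi_k(tv(w_n+u),\cdot)\le\Psi_k(tv(w_n),\cdot)\quad\text{on }\Xi\text{ for all }t>0.$$

*Proof.* We begin with two observations. First, for $i\in I$ put

$$\gamma_i(y)=\inf_{\eta\in N_{L_i}}\{E_{L_i}(y,\eta)-\langle b_i,\eta\rangle\}.$$

This function is Lipschitzian and $\gamma_i(y)\ge y_i$. For $\xi\in\Xi$, coordinates along $L=L_i$ give

$$\ell_i(\xi)+t\gamma_i(y)\le\ell_L(\xi')+tE_L(y,\eta)=\max\{\ell_j(\xi)+ty_j:j\in I,\ L_j\supseteq L_i\}.$$

Consequently, for $k\ge1$ and all $t>0$,

$$\Psi_k(ty,\xi)=\max\{\ell_i(\xi)+t\gamma_i(y):i\in I,\ k_i\le k\}.\tag{3.5}$$

Second, suppose that $\theta\mapsto E_L(v(w+\theta(w'-w)),\eta)$ is affine on $[0,1]$ for almost every $\eta\in N_L$. By continuity this holds for every $\eta\in N_L$. As a function of $(\theta,\eta)$ it is a maximum of finitely many affine functions, and its slope in $\theta$ is that of any piece active at $(\frac12,\eta)$. The slope thus takes finitely many values and is continuous on the connected set $N_L$. So *the slope does not depend on $\eta$.*

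(a) For $L\in\mathcal L_1$, the function $E_L^-(v(\cdot),\eta)$ is affine on $K$. Hence all terms and integrands in $\Theta_\zeta$ are convex on $K$. On a segment $[w,w']\subseteq M(\zeta)$ they must be affine, the integrands for almost every $\eta$. This gives $Hw=Hw'$, and the second observation applies to each $L\in\mathcal L_1$.

Taking $\|\eta\|$ large shows that the slope equals $v_j(w')-v_j(w)$ for each cell $L_j$, $j\in I_0$, adjoining $L$. These differences therefore agree for neighbors, and hence for all $j\in I_0$. Their $p$-average is zero, so they and all the slopes vanish. Since $E_{L_j}(y,0)=y_j$ for $j\in I_0$, this proves (a).

(b) By (3.5), $\Psi_{k-1}(tv(w),\cdot)$ does not depend on $w\in M$. By (3.3), neither does $E_L^-(v(w),\cdot)$ for $L\in\mathcal L_k$. Convexity follows. The second observation applies on any segment of minimizers. The slope is zero for large $\|\eta\|$, and hence for all $\eta$.

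(c) Let $i\in I$ with $k_i\le k$, and let $e$ be one of the linear forms defining $v_i$. If $e(u)\le0$, then $e(w_n+u)\le v_i(w_n)\le\gamma_i(v(w_n))$. If $e(u)>0$, then

$$e(w+u)<e(w')\le\gamma_i(v(w'))=\gamma_i(v(w)),$$

so $e(w_n+u)<\gamma_i(v(w_n))$ for large $n$. Thus $v_i(w_n+u)\le\gamma_i(v(w_n))$, and (3.5) gives the inequality. The same two cases, with $0$ in place of $\gamma_i$, apply to the forms defining $T(C;\bar x)$. ∎

Let now $\nu_n\in\mathcal P(\Xi)$ and $t_n\to0+$, and put

$$D_n=t_n^{-1}(\psi(\nu_n)-\bar x).$$

Our basic condition is that, for some $\zeta\in\mathbb R^{I_0}$ and all $y\in\mathbb R^I$,

$$t_n^{-2}\Big(\int(\Psi_d(t_ny,\cdot)-\bar\Phi)\,d\nu_n-t_n\langle p,y\rangle\Big)\to\langle\zeta,y\rangle+R_1^f(y).\tag{3.6}$$

By Lemma 3.1 it holds for $\nu_n=\mu$ with $\zeta=0$.

**PROPOSITION 3.3.** *If* (3.6) *holds, then $\limsup_n\operatorname{dist}(0,D_n)<\infty$ and $\limsup_nD_n\subseteq M(\zeta)$.*

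*Proof.* The left side of (3.6) is convex in $y$, so the convergence is uniform on bounded sets. By (3.1), uniformly for bounded $w$,

$$t_n^{-2}\big(F_{\nu_n}(\bar x+t_nw)-F_{\nu_n}(\bar x)\big)=t_n^{-1}\langle p,v(w)\rangle+\Theta_\zeta(w)+o(1).\tag{3.7}$$

Subtract the same formula for $\mu$ and use (R2). If $t_nw$ is reduced and $\|w\|=r$, the left side of (3.7) is at least $c_0r^2+\langle\zeta,v(w)\rangle+o(1)$. This is positive for a large fixed $r$ and large $n$. By convexity and (R1), $F_{\nu_n}$ then has a minimizer on $C$ within distance $rt_n$ of $\bar x$.

If $w_n\in D_n$ and $w_n\to w$ along a subsequence, then for every $w'\in K$,

$$t_n^{-1}\langle p,v(w_n)\rangle+\Theta_\zeta(w_n)\le\Theta_\zeta(w')+o(1).$$

The first term is nonnegative. Hence $w\in K$ and $\Theta_\zeta(w)\le\Theta_\zeta(w')$. ∎

For a move in a $1$-flat set put

$$\Delta_n=\Psi_d(t_nv(w_n+u),\cdot)-\Psi_d(t_nv(w_n),\cdot).$$

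Since $Hu=0$, for large $n$ the integral $\int\Delta_n\,d\nu_n$ is the change in $F_{\nu_n}$ from $\bar x+t_nw_n$ to the feasible point $\bar x+t_n(w_n+u)$.

**PROPOSITION 3.4.** *Assume* (3.6). *Let $\nu_n=\nu_n^0+\delta_n\phi_n\,d\xi$ with measures $\nu_n^0\ge0$, numbers $\delta_n\ge0$, and $\phi_n\Rightarrow\phi$, where $\phi$ is regular. Let $M\supseteq\limsup D_n$ be $1$-flat. Suppose that, for every move in $M$,*

$$\int\Delta_n\,d\nu_n^0\le0\quad\text{for large }n.\tag{3.8}$$

*Then $D_n\to M$ if all $\delta_n$ vanish, and $D_n\to\operatorname{lex}_\phi M$ if all $\delta_n$ are positive. The limit is nonempty.*

*Proof.* Let all $\delta_n$ be positive. By Lemma 3.2(b), each $M^k$ is $k$-flat. We show by induction that $\limsup D_n\subseteq M^k$.

Let $w_n\in D_n$ converge along a subsequence to $w\in M^{k-1}$. Let $w'\in M^{k-1}$ and $u=(w'-w)/2$. Optimality and (3.8) give $\int\Delta_n\phi_n\,d\xi\ge0$ for large $n$. Write

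$$\Psi_d=\Psi_{k-1}+\sum_{j=k}^d(\Psi_j-\Psi_{j-1}).$$

By Lemma 3.2(c), the first term makes a nonpositive contribution to $\Delta_n$. Dividing by $t_n^{k+1}$ and applying Lemma 3.1 to the other terms gives $R_k^\phi(v(w+u))\ge R_k^\phi(v(w))$. By convexity, $R_k^\phi(v(w'))\ge R_k^\phi(v(w))$. Thus $w\in M^k$.

Conversely, let $w'\in M^d$. By Proposition 3.3, every subsequence has a further subsequence along which some $w_n\in D_n$ converge to a point $w\in M^d$. Let $u=\theta(w'-w)$ with $0<\theta<1$. Lemma 3.2(c) gives $\Delta_n\le0$, so $w_n+u\in D_n$ for large $n$. Along this subsequence,

$$\limsup\operatorname{dist}(w',D_n)\le(1-\theta)\|w'-w\|.$$

Letting $\theta\to1$ proves $w'\in\liminf D_n$.

If all $\delta_n$ vanish, the last argument applies with $M$ in place of $M^d$ and (3.8) in place of $\Delta_n\le0$. Nonemptiness follows from Proposition 3.3. ∎

**THEOREM 3.5.** *Assume* (A1)–(A4). *Let $\nu_n$ have densities $f_n\Rightarrow f$, let $t_n\to0+$, and suppose that $t_n^{-1}(\nu_n(L_i)-p_i)\to\zeta_i$ for $i\in I_0$. Then, for every $\bar x\in\psi(\mu)$,*

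$$\lim_{n\to\infty}\frac1{t_n}(\psi(\nu_n)-\bar x)=\operatorname{lex}_fM(\zeta)\ne\emptyset.$$

*In particular, $\psi$ is semidifferentiable at $(f,\bar x)$ on the densities on $\Xi$, for the norm $\sup_\Xi(1+\|\xi\|)^{d+2}|\cdot|$. That is, the formula holds with $\zeta_i=\int_{L_i}\dot f\,d\xi$ whenever $(f_n-f)/t_n\to\dot f$ in this norm.*

*Proof.* We have $\int(\Psi_0(t_ny,\cdot)-\bar\Phi)\,d\nu_n=t_n\sum_{i\in I_0}\nu_n(L_i)y_i$. Together with Lemma 3.1, this gives (3.6). By Lemma 3.2(a) and Proposition 3.3, Proposition 3.4 applies with $M=M(\zeta)$, $\nu_n^0=0$, $\delta_n=1$, and $\phi_n=f_n$. ∎

*Example* 3.6. In Example 1.1 with $d\ge2$, the index with $b_i=0$ has the cell $\{0\}$. The set $M(\zeta)$ is a line parallel to the $w_2$-axis. On this line $R_d^f(v(w))$ is a positive multiple of $|w_2|^{d+1}$, and the intermediate levels vanish. The semiderivative is therefore a single point, which the second-order program does not identify.

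The last result of this section passes from local set limits to the Hausdorff distance.

**LEMMA 3.7.** *Let $S=\psi(\mu)$ be bounded, and suppose that $t_n^{-1}(\psi(\nu_n)-x)\to D(x)\ne\emptyset$ for every $x\in S$. Then*

$$t_n^{-1}d_H(\psi(\nu_n),S)\to\tau:=\sup_{x\in S}d_H(D(x),T(S;x))\in[0,\infty].$$

*Proof.* The polytope $S$ coincides with $x+T(S;x)$ near $x$, and set convergence implies pointwise convergence of distance functions. Hence the lower limit is at least $\tau$. The convex function $\operatorname{dist}(\cdot,\psi(\nu_n))$ attains its maximum over $S$ at a vertex, so this maximum is at most $(\tau+o(1))t_n$.

It remains to exclude that, for some $a>\tau$ and infinitely many $n$, a point of $\psi(\nu_n)$ has distance greater than $at_n$ from $S$. Since $D(x)\neq\emptyset$, the convex set $\psi(\nu_n)$ eventually also contains points at distance less than $at_n$. So there would be $x_n\in\psi(\nu_n)$ at distance exactly $at_n$. Along a subsequence their projections $x_n'$ onto $S$ lie in the relative interior of one face $S'$.

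Fix $\tilde x\in\operatorname{ri}S'$. Apply Lemma 2.2 to $x_n$ and $\tilde x$, with $G$ the orthogonal projection onto the normal space of $\operatorname{aff}S'$. We obtain $u_n=O(t_n)$ with $Gu_n=x_n-x_n'$ and $x_n-u_n\in C\cap\operatorname{aff}S'\subseteq C_0$. By (2.2) and (2.4), $\tilde x+u_n\in\psi(\nu_n)$. The vector $x_n-x_n'$ is normal to $S$ at $\tilde x$, so $\operatorname{dist}(u_n,T(S;\tilde x))\ge at_n$. A cluster point of $u_n/t_n$ lies in $D(\tilde x)$ and contradicts $a>\tau$. ∎

## 4. Limit laws for empirical solution sets

Let $\zeta$ now be a centered normal vector in $\mathbb R^{I_0}$ with covariance matrix $\operatorname{diag}(p)-pp^T$. For $L\in\mathcal L_k$, $k\ge1$, let $\Pi_L$ be a Poisson process on $L\times N_L$ with intensity $f(\xi')\,d\xi'\,d\eta$. All these random elements are independent. Almost surely, $\Pi_L$ has finitely many atoms with $\|\eta\|\le r$ for each $r$, and all its atoms have $\xi'\in\operatorname{ri}L$.

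**LEMMA 4.1.** *Fix $k\ge1$ and $t_n=n^{-1/k}$. Fix also countably many sequences of statistics that tend to zero in probability. Then $\zeta$, the processes $\Pi_L$ with $L\in\mathcal L_k$, and a sample of each size $n$ can be realized on one probability space so that, almost surely:*

(i) *$\sqrt n(\mu_n(L_i)-p_i)\to\zeta_i$ for $i\in I_0$, and the given statistics tend to zero.*

(ii) *For each $r\in\mathbb N$ and large $n$, the observations in $U_k(rt_n)$ correspond bijectively to the atoms with $\|\eta\|\le r$. The observation corresponding to $(\xi',\eta)\in\Pi_L$ has coordinates $\xi_n'+t_n\eta_n$ along $L$, with $(\xi_n',\eta_n)\to(\xi',\eta)$.*

*Proof.* Transform the observations in $U_k(rt_n)$ as in the proof of Lemma 3.1. They form a binomial point process $\Pi_{n,r}$. Since $nt_n^k=1$, that proof shows that its intensity converges in $L^1$ to the intensity of $(\Pi_L)_{L\in\mathcal L_k}$ restricted to $\|\eta\|\le r$. The number of points is thus asymptotically Poisson, and their common conditional law converges. So $\Pi_{n,r}$ converges in distribution to this restriction.

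Given $\Pi_{n,r}$, the other $n-O_P(1)$ observations are independent. Their law is $\mu$ conditioned on a set of probability $1-O(1/n)$. The multinomial central limit theorem therefore holds conditionally, with the same limit $\zeta$. This gives joint convergence and independence.

For $r'<r$, the process $\Pi_{n,r'}$ is the restriction of $\Pi_{n,r}$ to $\|\eta\|\le r'$ whenever all points have $\xi'\in L$, an event whose probability tends to one. Hence the cell frequencies, the processes $\Pi_{n,r}$ for $r\in\mathbb N$, and the given statistics converge jointly in a Polish product space. Apply Skorokhod's almost sure representation, and then draw each sample from its conditional law given these quantities [9]. Finally, weak convergence of finite counting measures means convergence of their suitably numbered atoms. ∎

On the scale $n^{-1/2}$, the faces of codimension two see finitely many observations. Accordingly, we replace $R_2^f$ by a Poisson sum and put

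$$\hat R(w)=\sum_{L\in\mathcal L_2}\ \sum_{(\xi',\eta)\in\Pi_L}(E_L-E_L^-)(v(w),\eta),\qquad \hat M=\operatorname*{argmin}_{w\in M(\zeta)}\hat R(w).$$

The sum has finitely many nonzero terms for $w$ in a bounded set, and it is empty if $d=1$. By Lemma 3.2, $\hat R$ is convex on $M(\zeta)$ and $\hat M$ is $1$-flat.

**THEOREM 4.2.** *Assume* (A1)–(A4), *and let $\bar x\in\psi(\mu)$.*

(a) *$\sqrt n(\psi(\mu_n)-\bar x)\to_d\hat M$.*

(b) *If $\tilde\mu$ in* (2.7) *has a regular density $\phi$ and $0<\delta_n=o(n^{-1/2})$, then*

$$\sqrt n(\psi(\tilde\mu_n)-\bar x)\to_d\operatorname{lex}_\phi\hat M.$$

*If, in addition, $\psi(\mu)$ is bounded, then $\sqrt n\,d_H(\psi(\tilde\mu_n),\psi(\mu))$ converges in distribution to a finite random variable.*

*The limit sets are almost surely nonempty.*

*Proof.* Let $t_n=n^{-1/2}$ and $\nu_n=(1-\delta_n)\mu_n+\delta_n\tilde\mu$, where $\delta_n=0$ and $\tilde\mu=\mu$ in case (a). For $\mu_n$, the left side of (3.6) equals

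$$\sum_{i\in I_0}\sqrt n(\mu_n(L_i)-p_i)y_i+n\int(\Psi_d-\Psi_0)(t_ny,\cdot)\,d\mu_n .$$

The last term is a sum of $n$ independent variables of size $O(t_n)$. By (3.2), each is nonzero with probability $O(t_n)$. The variance of the sum is thus $O(nt_n^3)\to0$, and its mean tends to $R_1^f(y)$ by Lemma 3.1.

Apply Lemma 4.1 with $k=2$. As the given statistics take the deviations of these sums from their limits, for rational $y$ and for each of the finitely many possible sets $I$. By convexity, (3.6) then holds almost surely for all $y$ and all $\bar x$. Passing from $\mu_n$ to $\nu_n$ changes its left side by $O(\delta_n/t_n)\to0$. We fix such an outcome. Proposition 3.3 gives $\limsup D_n\subseteq M(\zeta)$.

Consider a move in $M(\zeta)$. Choose $r\in\mathbb N$ larger than $c_1\|v(\cdot)\|$ on a neighborhood of the segment $[w,w']$. Summing over the atoms with $\|\eta\|\le r$, put

$$\chi(\cdot)=\sum E_L(v(\cdot),\eta),\qquad \chi_n(\cdot)=\sum E_L(v(\cdot),\eta_n).$$

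Then $\chi_n\to\chi$ uniformly, and $\chi-\hat R$ is constant on $[w,w']$ by Lemma 3.2(b). Outside $U_2(rt_n)$ we have $\Delta_n\le0$ by (3.2) and Lemma 3.2(c). At the observations inside this set, (3.3) applies. For large $n$ we obtain

$$\int\Delta_n\,d\mu_n\le t_n^3\big(\chi_n(w_n+u)-\chi_n(w_n)\big),\qquad \int\Delta_n\,d\tilde\mu\le O(t_n^3).\tag{4.1}$$

If $w_n\in D_n$, then $\int\Delta_n\,d\nu_n\ge0$. As $\delta_n\to0$, (4.1) gives $\hat R(w+u)\ge\hat R(w)$. By convexity $\hat R(w')\ge\hat R(w)$. Hence $\limsup D_n\subseteq\hat M$.

Now consider a move in $\hat M$, so that $\chi$ is constant on $[w,w']$. We can write $\chi_n=\max_j(e_j+a_{n,j})$ with finitely many fixed linear forms $e_j$ and convergent constants $a_{n,j}$. Suppose $j$ attains the maximum at $w_n+u$ for infinitely many $n$. The limiting piece is then active for $\chi$ at $w+u$. Since $\chi$ is constant on $[w,w']$ and $0<\theta<1$, this forces $e_j(u)=0$. For large $n$ and a maximizing $j$, therefore,

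$$\chi_n(w_n+u)=e_j(w_n)+a_{n,j}\le\chi_n(w_n).$$

By (4.1), condition (3.8) holds with $\nu_n^0=(1-\delta_n)\mu_n$ and $M=\hat M$. Proposition 3.4 yields both set limits almost surely, simultaneously for all $\bar x$. The assertion on $d_H$ follows from Lemma 3.7, and the limit is finite by Corollary 2.5. ∎

The set $\hat M$ does not involve the cells of codimension three or more. It can be unbounded even if $\psi(\mu)$ is a point, and then $n^{-1/2}$ is not the right scale for $\psi(\mu_n)$. The right scale is determined as follows.

Let $\kappa_0$ be the least $k\ge0$ such that

$$\psi(\mu)=\{x\in C:Hx=H\bar x,\ h_i(x)\le\beta_i\text{ for all }i\in J\text{ with }k_i\le k\}.\tag{4.2}$$

By (2.5), $\kappa_0\le d$. Call the program *rigid* if $\sum_{i\in I_0}p_i'(h_i-\beta_i)\ge0$ on $C$ for all probability vectors $p'$ on $I_0$ near $p$. Put

$$\kappa=\kappa_0\ \text{ if the program is rigid},\qquad \kappa=\max\{\kappa_0,2\}\ \text{ otherwise}.$$

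For $k_i\ge1$ define

$$Y_i=\min\{E_{L_i}(0,\eta)-\langle b_i,\eta\rangle:(\xi',\eta)\in\Pi_{L_i}\}.$$

By (3.3), the minimized function is the directional derivative of $\rho_i$ at the points of $\operatorname{ri}L_i$, so it does not depend on $\bar x$. It is positively homogeneous and, by Hoffman's bound, lies between two positive multiples of $\|\eta\|$ on $N_{L_i}$. Thus $Y_i$ has a Weibull law: $\mathbb P(Y_i>y)=\exp(-a_iy^{k_i})$ for $y\ge0$, with $0<a_i<\infty$.

**THEOREM 4.3.** *Assume* (A1)–(A4).

(a) *If $\kappa=0$, then $\mathbb P(\psi(\mu_n)=\psi(\mu))\to1$.*

(b) *If $\kappa\ge3$, or if the program is rigid and $\kappa\ge1$, then for each $\bar x\in\psi(\mu)$ the sets $n^{1/\kappa}(\psi(\mu_n)-\bar x)$ converge in distribution to*

$$\{w\in T(C;\bar x):Hw=0,\ \ v_i(w)\le0\ (i\in I,\ k_i<\kappa),\ \ v_i(w)\le Y_i\ (i\in I,\ k_i=\kappa)\}.$$

*In the only remaining case, the program is not rigid, $\kappa=2$, and the limit is $\hat M$.*

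(c) *If $\kappa\ge1$, then $n^{1/\kappa}d_H(\psi(\mu_n),\psi(\mu))$ is bounded in probability, and no subsequence tends to zero in probability. If $\psi(\mu)$ is bounded, this sequence converges in distribution.*

*Proof.* Let $Z_n$ be the set of observations and $\varepsilon_n=\varepsilon(Z_n)$. With probability tending to one, $Z_n$ meets all cells with $i\in I_0$, and then $\varepsilon_{n,i}=0$ for these $i$. Proposition 2.1, Theorem 2.4, and Corollary 2.5 give

$$d_H(\psi(\mu_n),P(\varepsilon_n))=O_P(n^{-1/2}).\tag{4.3}$$

In the rigid case we claim that

$$\mathbb P\big(\psi(\mu_n)=P(\varepsilon_n)\big)\to1.\tag{4.4}$$

With probability tending to one, $p'=(\mu_n(L_i))_{i\in I_0}$ is relatively interior to the neighborhood in the definition of rigidity. For $x\in C$ we then have

$$F_{\mu_n}(x)-F_{\mu_n}(\bar x)\ge\sum_{i\in I_0}p_i'(h_i(x)-\beta_i)\ge0.$$

So $\bar x\in\psi(\mu_n)$, and the sum vanishes for every $x\in\psi(\mu_n)$. The sum is linear in the weights and nonnegative for probability vectors near $p'$. Hence $h_i(x)=\beta_i$ for all $i\in I_0$. By (2.3), $\psi(\mu_n)\subseteq C_0$, and Proposition 2.1 gives (4.4).

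Next, fix $k\ge1$ and $t_n=n^{-1/k}$. In the realization of Lemma 4.1,

$$\varepsilon_{n,i}/t_n\to Y_i\quad\text{for all }i\text{ with }k_i=k.\tag{4.5}$$

Indeed, outside $U_k(rt_n)$, Hoffman's bound shows that $\rho_i/t_n$ is at least a fixed positive multiple of $r$. At observations corresponding to faces $L\ne L_i$, the function $\rho_i$ stays bounded away from zero. At those corresponding to $L_i$, (3.3) gives $\rho_i/t_n\to E_{L_i}(0,\eta)-\langle b_i,\eta\rangle$. Taking $r$ large proves (4.5). In particular, $n^{1/k_i}\varepsilon_{n,i}\to_dY_i$ whenever $k_i\ge1$.

Since $\psi(\mu)\subseteq P(\varepsilon_n)$, Hoffman's bound for the system (4.2) with $k=\kappa_0$ gives

$$d_H(P(\varepsilon_n),\psi(\mu))\le c\max\{\varepsilon_{n,i}:k_i\le\kappa_0\}.$$

Together with (4.3)–(4.5), this proves (a) and the boundedness in (c).

Assume now the hypothesis of the first assertion in (b), so that $\kappa=\kappa_0$, and let $t_n=n^{-1/\kappa}$. The following statistics tend to zero in probability:

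$$t_n^{-1}d_H(\psi(\mu_n),P(\varepsilon_n)),\qquad \varepsilon_{n,i}/t_n\ \ (k_i<\kappa),\qquad t_n/\varepsilon_{n,i}\ \ (k_i>\kappa).$$

Use them in Lemma 4.1 with $k=\kappa$. The set $t_n^{-1}(P(\varepsilon_n)-\bar x)$ is described by linear inequalities with a fixed matrix and nonnegative right-hand sides that converge in $[0,\infty]$. The limit is infinite for the inequalities that are inactive at $\bar x$ in $P(0)$, and for those with $k_i>\kappa$. These inequalities eventually hold on any given bounded set. By Hoffman's bound, the solution sets of the remaining inequalities converge in Hausdorff distance to the set displayed in (b). This proves the set convergence almost surely and for all $\bar x$. The remaining case of (b) is Theorem 4.2(a).

For the lower bound in (c), consider first the case just treated. There is $x^1\notin\psi(\mu)$ that satisfies the system in (4.2) with $k=\kappa-1$. Let $x^0$ be its projection onto $\psi(\mu)$. By convexity, for some $c>0$,

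$$x^0+\theta(x^1-x^0)\in P(\varepsilon_n)\quad\text{whenever}\quad 0\le\theta\le\min\Big\{1,\ c\min_{k_i\ge\kappa}\varepsilon_{n,i}\Big\}.$$

This point has distance $\theta\|x^1-x^0\|$ from $\psi(\mu)$. Hence, in the above realization, the lower limit of $t_n^{-1}d_H(\psi(\mu_n),\psi(\mu))$ is at least a positive multiple of $\min_{k_i=\kappa}Y_i>0$.

Finally, let the program be nonrigid with $\kappa=2$. There is $w\in K$ with $v_i(w)\ne0$ for some $i\in I_0$. Otherwise Hoffman's bound would give

$$|v_i(w)|\le c\operatorname{dist}(w,K)\le c'\langle p,v(w)\rangle\qquad(i\in I_0,\ w\in T(C;\bar x)),$$

which implies rigidity because $h_i(x)-\beta_i\ge v_i(x-\bar x)$. For this $w$, the variable $\langle\zeta,v(w)\rangle$ is centered normal with variance $\sum p_iv_i(w)^2>0$, so it is negative with probability $\frac12$. The other terms of $\Theta_\zeta$ are homogeneous of degree two. On that event, therefore, $\Theta_\zeta(\theta w)<0=\Theta_\zeta(0)$ for small $\theta>0$, and $0\notin\hat M$. Since $\sqrt n\operatorname{dist}(\bar x,\psi(\mu_n))\to_d\operatorname{dist}(0,\hat M)$, the lower bound follows.

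In both cases the set limits hold almost surely for all $\bar x$ in one realization. For bounded $\psi(\mu)$, Lemma 3.7 thus gives the convergence in distribution asserted in (c). ∎

*Example* 4.4. The program of Example 1.1 is not rigid and has $\kappa_0=d$. For $d=2$,

$$\sqrt n\,\psi(\mu_n)\to_d\Big\{(X,w_2):|w_2|\le\min_{\eta\in\Pi}\|\eta-(X,0)\|_1\Big\},$$

where $X$ is centered normal with variance $\pi/2$ and $\Pi$ is an independent planar Poisson process of intensity $1/(2\pi)$. For $d\ge3$,

$$n^{1/d}\psi(\mu_n)\to_d\{0\}\times[-Y,Y],\qquad \mathbb P(Y>y)=\exp\Big(-\frac{(2y)^d}{d!\,(2\pi)^{d/2}}\Big),$$

whereas the estimator of Theorem 4.2(b) converges at the rate $n^{-1/2}$ in every dimension. If we take $C=\{0\}\times\mathbb R$ and retain only the first $k$ coordinates of $\xi$ in $\Phi$, the program is rigid with $\kappa=k$. Thus every rate $n^{-1/\kappa}$ with $1\le\kappa\le\max\{d,2\}$ occurs.
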